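# Finding Your Friends: Truthful Land Allocation with Binary Plot Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of plots of land, without money, to buyers who want to live next to a friend. Plot values are binary, each buyer has at most one friend, and every friendship has the same public value $\varphi>0$. Plot values and the identities of friends are private. For $\varphi>1$, Elkind, Patel, Tsang and Zick obtained a $1/(2\varphi+2)$ fraction of the optimal welfare with a friendship-truthful mechanism, and a $1/4$ fraction when friendships cannot be misreported. We obtain $3/10$ for every $\varphi>1$ with a universally truthful polynomial-time mechanism. For $\varphi\le\varphi_0=(\sqrt{33}-1)/8\approx0.593$ we obtain $\varphi/(1+\varphi)$, four times the previous guarantee, and for $\varphi_0<\varphi\le1$ we obtain $1/3$. New upper bounds show that our ratio is exactly optimal for $1/2\le\varphi\le\varphi_0$ and asymptotically optimal as $\varphi\to0$. For every $\varphi$, it is within a factor $5/2$ of the best universally truthful ratio.

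## 1 Introduction

Suppose that a municipality is handing out building plots, only two of which share a border. Both are popular. Among the many applicants are two sisters who would gain a great deal from being neighbors, but the municipality does not know who they are. If it lets applicants choose in random order, the adjacent plots will probably be gone before either sister is called. If it serves self-declared pairs first, two strangers may claim to be a pair.

Elkind, Patel, Tsang and Zick [4] introduced a model of this problem, and their welfare results reflect both difficulties. Their mechanism with a constant guarantee relies on honest friendship reports. The guarantee of their friendship-truthful mechanism tends to zero as friendship becomes more valuable. We ask *how much welfare can be guaranteed when buyers may misreport both the plots they like and who their friends are*.

### 1.1 Our Contributions

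We work in the setting of the welfare theorems of [4]: binary plot values, at most one friend per agent, and a common friendship value $\varphi$. Our mechanisms run in polynomial time and are universally truthful about plot values and friendships together. The table gives the fraction of the optimal welfare obtained in expectation, with $\varphi_0=(\sqrt{33}-1)/8$.

| Friendship value | Friendship-truthful guarantee in [4] | Our guarantee | Our upper bound |
|---|---|---|---|
| $0<\varphi<1/2$ | $\frac{\varphi}{4+4\varphi}$ | $\frac{\varphi}{1+\varphi}$ | $\min\{\varphi,\frac1{2+2\varphi}\}$ |
| $1/2\le\varphi\le\varphi_0$ | $\frac{\varphi}{4+4\varphi}$ | $\frac{\varphi}{1+\varphi}$ | $\frac{\varphi}{1+\varphi}$ |
| $\varphi_0<\varphi\le1$ | $\frac{\varphi}{4+4\varphi}$ (for $\varphi<1$) | $\frac13$ | $\frac{\varphi}{1+\varphi}$ |
| $\varphi>1$ | $\frac1{2+2\varphi}$ | $\frac3{10}$ | $\min\{\frac{\varphi}{1+\varphi},\frac{3+2\varphi}{3+3\varphi}\}$ |

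For $\varphi>1$ our guarantee does not decay with $\varphi$. It also exceeds the $1/4$ that [4] obtains without friendship-truthfulness.

The upper bound $(3+2\varphi)/(3+3\varphi)$ applies to universally truthful mechanisms, and the others apply even to mechanisms that are truthful in expectation. Every entry of the last column is below the bound $2\varphi/(2\varphi+1)$ of [4]. That bound holds even for public friendships, whereas our bounds $\varphi$ and $(3+2\varphi)/(3+3\varphi)$ use their privacy.

Unlike the picking procedures of [4], our mechanisms ask for reports and compute the allocation centrally. We do not claim that they are Pareto optimal.

### 1.2 Related Work

The closest work is [4], and we know of no later improvement of its welfare bounds. We use three of its ideas:

- an agent may force a declared friend onto an adjacent plot;
- the optimum can be bounded by treating plots and friendships separately;
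- an agent who likes no plot may claim to like one in order to be near her friend.

Aziz [3] shows that strategyproofness, Pareto optimality and individual rationality are incompatible in an extension of the model. Hosseini, Narang and Roy [6] study double rooms, where an agent may approve several roommates. For binary additive utilities they give a strategyproof guarantee of $1/7$ and an upper bound of $2/3$. Their model does not cover general plot graphs.

Postponing an indifferent dictator's choice is a standard way to handle ties; see Svensson [8] and Krysta et al. [7]. Comparing the gain of a random step with the loss in the remaining optimum follows Adamczyk, Sankowski and Zhang [1] and [4].

Our second mechanism draws on impartial selection, studied by Alon et al. [2] and Holzman and Moulin [5]. Selecting within one group by using nominations from outside it comes from that literature. Our setting adds two requirements: every plot must be assigned, and an agent also cares where her friend goes.

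## 2 Model and Preliminaries

There are agents $N=\{1,\dots,n\}$ and a *plot graph* $\mathcal G=\langle\mathcal V,\mathcal E\rangle$ with $n$ vertices. An *allocation* is a bijection $A:N\to\mathcal V$. The graph and a rational number $\varphi>0$ are public.

The *type* of agent $i$ consists of a function $u_i:\mathcal V\to\{0,1\}$ and a friend $f_i\in(N\setminus\{i\})\cup\{\varnothing\}$. She *likes* $v$ if $u_i(v)=1$. Her utility is
$$U_i(A)=u_i(A(i))+\varphi\cdot\mathbb I\big(f_i\ne\varnothing\text{ and }\{A(i),A(f_i)\}\in\mathcal E\big).$$
An *instance* is a plot graph with a profile of types in which friendship is reciprocal: $f_i=j$ if and only if $f_j=i$. Two friends form a *pair*. We write $\mathrm{SW}(A)=\sum_iU_i(A)$ and $\mathrm{OPT}=\max_A\mathrm{SW}(A)$.

A mechanism must output an allocation for every profile of reported types, reciprocal or not. A deterministic mechanism is *truthful* if reporting her type maximizes each agent's utility, whatever the others report. A randomized mechanism is *universally truthful* if it is truthful for every fixed outcome of its randomness. It is *truthful in expectation* if reporting her type maximizes each agent's expected utility, whatever the others report. The first property implies the second.

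A mechanism has *ratio* $\rho$ if $\mathbb E[\mathrm{SW}]\ge\rho\cdot\mathrm{OPT}$ on every instance under truthful reports.

Each random choice in our mechanisms uses its own independent source. To draw agents or edges uniformly, we take the first eligible ones in a fresh random ordering. To toss a biased coin, we compare the bias with a fresh uniform number.

Let $P$ be the largest number of agents who can simultaneously receive plots they like. Let $m$ be the minimum of the number of pairs and the matching number of $\mathcal G$. Adjacent pairs occupy disjoint edges, so, as in [4, Theorem 3.3],
$$\mathrm{OPT}\le P+2\varphi m.\tag{1}$$

## 3 Plot Allocation Mechanisms

We describe two mechanisms. The first suffices when $\varphi\le1$. For $\varphi>1$ we randomize between the two.

### 3.1 Flexible Choose-Adjacent RSD

Our first mechanism, Flex-CA-RSD, modifies the choose-adjacent mechanism of [4]. An agent who only needs a plot she likes is promised one, but the choice of plot is postponed.

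Fix a maximum matching $M$ of $\mathcal G$. The mechanism accumulates constraints. An allocation is *feasible* if it satisfies them all, and an agent is *constrained* if some constraint concerns her plot. Given a feasible allocation $B$, an edge of $M$ is *$B$-free* if $B$ puts no constrained agent on it.

Initially all agents are *waiting*. While some agent is waiting, the mechanism draws a waiting agent $i$ uniformly and reads her report $(u_i,j)$. Let $U^*$ be her largest reported utility over feasible allocations, and let $u^*$ be her largest reported plot value over feasible allocations. Exactly one of the following happens.

- **Pass.** If $U^*=0$, no constraint is added.
- **Commit.** If $U^*=u^*=1$, we require that $i$ receive a plot she reports liking.
- **Invite.** If $U^*>u^*$, we choose a feasible allocation that attains $U^*$. It puts $i$ and $j$ on adjacent plots $v$ and $w$, and we require that they receive these plots. We call $i$ the *host* and $j$ the *guest*.

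Agent $i$, and the guest if there is one, then stop waiting. When nobody is waiting, the mechanism outputs a feasible allocation.

Invitations use two tie-breaking rules. All other ties are broken in a fixed way.

- **(T1)** Once $v$ is chosen, $w$ is the partner of $v$ in $M$ whenever this is feasible.
- **(T2)** If $u^*=0$ and $j$ is unconstrained, we compute a feasible allocation $B$ from the current constraints. If there are $B$-free edges, $\{v,w\}$ is drawn uniformly from them.

An edge drawn under (T2) gives $i$ utility $U^*=\varphi$ and complies with (T1).

**Theorem 3.1.** *Flex-CA-RSD is universally truthful and runs in polynomial time.*

*Proof.* Fix the randomness and the reports of all agents other than $i$. The report of $i$ is not read before her turn. It therefore affects neither whether she gets a turn nor which allocations are feasible at that time. Constraints are only added, so no report gives her more than her best true utility over those allocations. The truthful report guarantees her that utility.

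Feasibility is a bipartite matching problem. We can compute $u^*$ and $U^*$ by testing each plot for $i$ and each ordered pair of adjacent plots for $i$ and $j$. ∎

This mechanism alone is not enough when friendship is valuable.

**Example 3.2** (adapted from [4]). Let $\mathcal G$ have a single edge, let everyone like exactly its two endpoints, and let there be one pair. The friends become neighbors only if one of them is drawn first. The expected welfare is $2+4\varphi/n$, while $\mathrm{OPT}=2+2\varphi$.

### 3.2 Group Nomination

To find the pair in Example 3.2 we must consult many agents, without letting their answers change their own plots. Our second mechanism, Group Nomination (GN), does this. It ignores plot values.

GN works in rounds, each of which places some agents permanently. Let $H$ be the graph induced by the remaining plots, with $r$ vertices and matching number $k$. If $k=0$, the remaining agents are placed in a fixed way. Otherwise one of two kinds of round takes place. Below, "first" means lowest index, and plots are chosen by fixed rules that depend only on $H$ and the size of the group.

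**Single round.** Suppose that some maximum matching of $H$ misses a non-isolated plot $v$. The first remaining agent receives $v$. If she names a remaining agent as her friend, that agent is the *guest* and receives a neighbor of $v$.

**Group round.** Otherwise every maximum matching covers all non-isolated plots, so $H$ has exactly $r-2k$ isolated plots. Choose an edge $\{a,b\}$ of a maximum matching. Round $r/(2k)$ up or down at random to an integer $c$ with mean $r/(2k)$, and draw $c$ remaining agents uniformly. These are the *insiders*. The other remaining agents are the *outsiders*.

1. The first insider who is named by an outsider receives $a$. If there is no such insider, the first insider receives $a$.
2. The other insiders, in order, receive $c-1$ isolated plots of $H$.
3. If some insider names an outsider, take the first such insider. The outsider she names is the *guest* and receives $b$. Otherwise $b$ remains available.

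There are enough isolated plots, because $c-1\le\lceil(r-2k)/(2k)\rceil\le r-2k$.

**Theorem 3.3.** *GN is universally truthful and runs in polynomial time.*

*Proof.* There are at most $n$ rounds, and each needs $O(n)$ maximum matching computations.

Fix the randomness and the reports of all agents other than $i$. A single round reads only the report of the agent placed on $v$. In a group round, outsiders' reports only permute the insiders within a fixed set of plots, and insiders' reports only determine the guest. By induction over the rounds, the report of $i$ has no effect on:

- the round $T$ in which she is placed;
- the agents and plots that remain at the start of each round up to $T$;
- her own plot.

Here we count the final fixed placement as a round. It remains to consider an agent $i$ with a true friend $j$. We show that if some report makes them neighbors, then naming $j$ does.

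Suppose first that $j$ is an insider in a round in which $i$ is an outsider. The plot of $i$ belongs to the graph $H$ of that round, so they can be neighbors only if $j$ receives $a$. If this happens under some report of $i$, then no other outsider names an insider preceding $j$. Hence it also happens when $i$ names $j$.

In every other case in which $j$ is placed before round $T$, or is placed in round $T$ other than as a guest, the plot of $j$ does not depend on the report of $i$.

In the remaining cases, $j$ is either the guest in round $T$ or is placed later. We distinguish the roles of $i$ in round $T$.

- If $i$ is the guest, her report does not affect what remains after round $T$ and is never read again. So it does not affect the plot of $j$.
- If $i$ receives $v$ in a single round, naming $j$ makes them neighbors.
- If $i$ is an insider on an isolated plot of $H$, no report makes them neighbors.
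- If $i$ receives $a$ and an earlier insider names an outsider, the report of $i$ has no effect on this or any later round.
- If $i$ receives $a$ and no earlier insider names an outsider, naming $j$ puts $j$ on $b$.

Naming $j$ is optimal in each case. ∎

## 4 Social Welfare Maximization

We first analyze the two mechanisms under truthful reports, and then prove the upper bounds.

### 4.1 Low Friendship Values

Consider a run of Flex-CA-RSD on an instance. The definitions and the two lemmas below apply to every $\varphi>0$.

A waiting agent is *live* if some feasible allocation gives her a plot she likes, and *dead* otherwise. A pair is *open* if both members are waiting. A commitment is *ordinary* if the agent making it is not in an open pair.

Invitations occur only within open pairs. Indeed, suppose that $i$ is waiting and her friend $j$ is not. Then $j$ has passed or committed. If she passed, no feasible allocation makes them neighbors. If she committed, a feasible allocation making them neighbors would give her $1+\varphi$, although her optimum was $1$. In neither case does $i$ invite.

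We track the following quantities.

- $L$ is the number of live agents, and $t$ is the number of open pairs.
- $k$ is $|M|$ minus the number of invitations and ordinary commitments so far.
- $h=\min\{t,\max\{k,0\}\}$.
- The *like graph* joins each committed or waiting agent to the plots she likes that no invitation has taken. $R$ is its matching number minus the number of committed agents.

Initially $R=P$ and $h=m$. At the end $R=h=0$.

**Lemma 4.1.** *At any time, every feasible allocation $B$ has at least $k$ $B$-free edges.*

*Proof.* Let $e\in M$ be an edge that is not $B$-free. Consider the earliest turn that constrained an agent whom $B$ puts on $e$. We claim that this turn was an ordinary commitment, or an invitation whose guest is on $e$. Each such turn accounts for at most one edge of $M$, so the lemma follows.

Suppose that the claim fails. Then the turn belonged to a member $i$ of an open pair $\{i,j\}$, and $e=\{B(i),w\}$ for some plot $w$. No agent constrained earlier is on $e$ under $B$. Hence, just before this turn, it was feasible to put $i$ on $B(i)$ and $j$ on $w$.

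If $i$ committed, then she likes $B(i)$ and could have obtained $1+\varphi$, a contradiction. If she invited, then (T1) put $j$ on $w$, again a contradiction. ∎

**Lemma 4.2.** *The turns affect $R$ and $h$ as follows.*

1. *A pass changes neither.*
2. *A commitment lowers $R$ by $1$ and $h$ by at most $1$. If the agent is in an open pair and $t>k$, it leaves $h$ unchanged.*
3. *An invitation within a pair with $\ell$ live members lowers $h$ by at most $1$ and $R$ by at most $\ell+2$. If the host is dead and $t\le k$, the expected decrease in $R$ is at most $\ell+\min\{2,L/t\}$.*

*Proof.* Take a feasible allocation $B$, using the one from (T2) if that rule applies. Restrict it to the committed agents, and extend it by augmenting paths to a maximum matching $Q$ of the like graph. Then $Q$ covers all committed agents and their plots under $B$. In addition it covers exactly $R$ plots and $R$ waiting agents. These agents are live, so $R\le L$.

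(1) An agent who passes is dead, so $Q$ survives her removal. If she is not in an open pair, $t$ and $k$ do not change. If she is, there is no $B$-free edge, since such an edge would give her utility at least $\varphi$. Then $k\le0$ by Lemma 4.1, and $h=0$ before and after the turn.

(2) The like graph is unchanged and one more agent is committed. An ordinary commitment lowers only $k$, and any other commitment lowers only $t$. In the latter case, $t>k$ implies $t-1\ge\max\{k,0\}$, so $h$ is unchanged.

(3) Both $t$ and $k$ fall by one. The invitation removes two agents and two plots from the like graph. The matching $Q$ loses at most $\ell$ edges at the agents, and at most one edge for each of the two plots that it covers.

If the host is dead and $t\le k$, then by Lemma 4.1 rule (T2) draws from at least $t$ disjoint $B$-free edges. Together these contain at most $R\le L$ plots covered by $Q$. The drawn edge therefore contains at most $\min\{2,L/t\}$ covered plots in expectation. ∎

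**Theorem 4.3.** *With binary plot values, at most one friend per agent and common friendship value $\varphi$, Flex-CA-RSD has ratio $\varphi/(1+\varphi)$ for $\varphi\le\varphi_0$, and ratio $1/3$ for $\varphi_0<\varphi\le1$.*

*Proof.* Let $\rho$ be the claimed ratio. Put $\delta=2\varphi-\rho(2+2\varphi)$ and $\eta=\max\{\rho-\delta,0\}$. We use three inequalities:
$$\delta\ge0,\qquad\rho\le\tfrac25,\qquad1-\rho(1+2\varphi)\ge\tfrac\eta2.\tag{2}$$
For $\varphi\le\varphi_0$ we have $\delta=0$ and $\eta=\rho<2/5$. The last inequality then reads $4\varphi^2+\varphi\le2$, which holds up to $\varphi_0$. For $\varphi_0<\varphi\le1$ we have $\delta=(4\varphi-2)/3\ge0$. The last inequality then reads $4-4\varphi\ge\max\{3-4\varphi,0\}$, which also holds.

Define the *gain* of a turn to be $0$ for a pass, $1$ for a commitment, and $2\varphi$ plus the host's plot value for an invitation. The final welfare is at least the total gain. A live host has $U^*>1\ge\varphi$, so she likes the plot she receives.

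The *surplus* of a turn is its gain minus $\rho$ times the decrease in $R+2\varphi h$. By (1), it suffices to show that every turn has nonnegative expected surplus, given the history. Lemma 4.2 and (2) give the following bounds.

| Turn | Surplus is at least |
|---|---|
| pass | $0$ |
| commitment | $1-\rho(1+2\varphi)\ge\eta/2$ |
| invitation, live host | $1+\delta-2\rho\ge\rho/2\ge\eta/2$ |
| invitation, dead host, dead guest | $\delta\ge0$ |
| invitation, dead host, live guest | $\delta-\rho$ |

Call a waiting agent *costly* if her turn would be of the last kind. The next agent is uniform among the waiting agents, so we must show that their expected surpluses have a nonnegative sum. This is clear if $t=0$, so let $t\ge1$.

*Case $t>k$.* Consider the live friend of a costly agent. If she would commit, her surplus is $1-\rho$ by Lemma 4.2(2). If she would invite, it is at least $1+\delta-\rho$, because $\ell=1$. The two friends together contribute at least $1-2\rho\ge0$. All other contributions are nonnegative.

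*Case $t\le k$.* Let $x=\min\{2,L/t\}$. By Lemma 4.2(3), a costly agent has expected surplus at least
$$2\varphi-\rho(1+x+2\varphi)=(\delta+\rho)\Big(1-\frac x2\Big)+\frac x2(\delta-\rho)\ge-\frac{x\eta}2.$$
There are at most $t$ costly agents, so together they contribute at least $-L\eta/2$. Each of the $L$ live agents would commit or invite, and so contributes at least $\eta/2$. All other contributions are nonnegative. ∎

### 4.2 High Friendship Values

For large $\varphi$ we use Flex-CA-RSD mainly to collect plot value.

**Proposition 4.4.** *Let $\alpha,\gamma\ge0$ satisfy $\alpha+\gamma\le1$ and $4\alpha+\gamma\le2\varphi$. Every run of Flex-CA-RSD on an instance has welfare at least $\alpha P+\gamma m$.*

*Proof.* Apply Lemma 4.2 to $\alpha R+\gamma h$. A pass leaves it unchanged. A commitment secures welfare $1$ and lowers it by at most $\alpha+\gamma$. An invitation secures at least $2\varphi$ and lowers it by at most $4\alpha+\gamma$. ∎

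GN collects a constant fraction of the friendship value, however rare the pairs are.

**Theorem 4.5.** *On every instance, the expected number of pairs that GN makes neighbors is at least $\frac6{13}m$.*

*Proof.* Put $\beta=6/13$ and
$$g(t,k)=\beta\,\frac{t(2k+1-t)}{k+1}=\beta\left(k-\frac{(k-t)(k-t+1)}{k+1}\right).$$
We prove the following claim by induction on the number of remaining agents.

> If $H$ has matching number $k$ and at least $t$ pairs remain, where $0\le t\le k+1$, then in expectation at least $g(t,k)$ further pairs become neighbors.

The theorem follows by taking $t=m$ at the start, since $g(t,k)\ge\beta t$ for $t\le k$. As $g(k+1,k)=g(k,k)$ and $g(0,k)=0$, we may assume $1\le t\le k$.

*Single round.* If there is no guest, the matching number and the remaining pairs are unchanged, and induction applies. Otherwise one pair becomes neighbors and at least $t-1$ pairs remain. The matching number becomes exactly $k-1$: a maximum matching that misses $v$ loses at most one edge, and the removed edge extends any matching of the remainder. Induction applies because
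$$g(t,k)-g(t-1,k-1)=\beta\left(1+\frac{(k-t)(k-t+1)}{k(k+1)}\right)\le2\beta<1.$$

*Group round.* The matching number becomes $k-1$, since $a$ is covered by every maximum matching and $\{a,b\}$ belongs to one.

Call a pair *touched* if it contains an insider, and *split* if it contains exactly one. If any remaining pair is split, the round makes a pair neighbors. Indeed, by reciprocity, the first insider named by an outsider is also the first insider who names an outsider. Untouched pairs remain for the next round, since the guest is the friend of an insider.

Write $r/(2k)=q+\theta$, with $q$ an integer and $0\le\theta<1$. The probability that a given set of $s$ remaining agents contains no insider is
$$F(s)=\left(1-\frac{\theta s}{r-q}\right)\prod_{j=0}^{q-1}\left(1-\frac s{r-j}\right)$$
if $s\le r-q$, and $F(s)=0$ otherwise. Applying $1-2z\le(1-z)^2$ to each factor gives $F(2s)\le F(s)^2$.

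Each agent is an insider with probability $1/(2k)$. So the probability $\tau=1-F(2)$ that a given pair is touched satisfies
$$\frac{4k-1}{4k^2}\le\tau\le\frac1k.\tag{3}$$
A given pair is split with probability $2\tau-1/k$. Two given pairs are both untouched with probability $F(4)\le(1-\tau)^2$. By inclusion–exclusion, they are both touched with probability at most $\tau^2$.

Mark $t$ of the remaining pairs. Let $X$ be the number of marked pairs that are split, and $Y$ the number that are untouched. Then
$$\Pr[X\ge1]\ge\mathbb E\left[X-\binom X2\right]\ge t\Big(2\tau-\frac1k\Big)-\binom t2\tau^2.$$
Since $g(Y,k-1)=\frac\beta k\big(2(k-1)Y-Y(Y-1)\big)$, we also have
$$\mathbb E[g(Y,k-1)]\ge\frac{\beta t}k\Big(2(k-1)(1-\tau)-(t-1)(1-\tau)^2\Big).$$
The induction hypothesis applies after the round, because $Y\le k$. It therefore suffices that the right-hand sides of the last two displays sum to at least $g(t,k)$. This follows from (3) by a calculation given in Appendix A. ∎

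We now combine the two mechanisms.

**Theorem 4.6.** *With binary plot values, at most one friend per agent and common friendship value $\varphi>1$, there is a universally truthful polynomial-time mechanism with ratio $3/10$. For $\varphi\ge2$ it has ratio $6/19$.*

*Proof.* Run Flex-CA-RSD with probability $\lambda$ and GN otherwise, where $\lambda$ depends only on $\varphi$. Theorems 3.1 and 3.3 give universal truthfulness and the running time. For any $\alpha,\gamma$ as in Proposition 4.4, that proposition and Theorem 4.5 give
$$\mathbb E[\mathrm{SW}]\ge\lambda\alpha P+\Big(\lambda\gamma+(1-\lambda)\frac{12\varphi}{13}\Big)m.$$

For $\varphi\ge2$, take $\alpha=1$, $\gamma=0$ and $\lambda=6/19$. The right-hand side is $\frac6{19}(P+2\varphi m)$.

For $1<\varphi<2$, take
$$\alpha=\frac{2\varphi-1}3,\qquad\gamma=\frac{4-2\varphi}3,\qquad\lambda=\frac9{10(2\varphi-1)}.$$
The coefficient of $P$ is $3/10$. The coefficient of $m$ exceeds $\frac3{10}\cdot2\varphi$ by
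$$\frac{6(7\varphi^2-19\varphi+13)}{65(2\varphi-1)},$$
which is positive because the quadratic has discriminant $-3$. In both cases (1) completes the proof. ∎

### 4.3 Limits of Truthful Mechanisms

In the next two proofs we assume that the mechanism treats agents symmetrically. This loses no generality, since relabeling the agents uniformly at random preserves the ratio and truthfulness in expectation. A *blank pair* is a pair whose members like no plot.

**Proposition 4.7.** *No mechanism that is truthful in expectation has ratio greater than $\varphi$.*

*Proof.* Let $\mathcal G$ consist of a clique on $d\ge2$ plots and $2q$ isolated plots. Agents $1,\dots,d$ have no friends and like exactly the clique plots. The other agents form $q$ blank pairs. Then $\mathrm{OPT}\ge d$. Let $\varepsilon$ be the probability that agents 1 and 2 are both in the clique, which is the probability that they are neighbors.

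Change the type of agent 2 so that she likes nothing and names agent 1. She could still submit her old report, so the two are neighbors with probability at least $\varepsilon$. Next change the type of agent 1 so that she likes nothing and names agent 2. By the same argument, the probability is still at least $\varepsilon$.

The resulting instance has $q+1$ interchangeable blank pairs, of which at most $d/2$ fit in the clique. Hence $\varepsilon\le d/(2q+2)$.

In the original instance, let $S$ be the number of friendless agents in the clique. Since $S\le1+\binom S2$, symmetry gives $\mathbb E[S]\le1+\binom d2\varepsilon$. The blank pairs contribute at most $\varphi d$ to the welfare. The ratio is therefore at most
$$\varphi+\frac1d+\frac1{2q+2}\binom d2.$$
Let $q\to\infty$ and then $d\to\infty$. ∎

The next argument applies the deviation used in the upper bound of [4] to both members of a pair.

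**Proposition 4.8.** *No mechanism that is truthful in expectation has ratio greater than $\max\{1,2\varphi\}/(2+2\varphi)$. This holds even if friendships are public.*

*Proof.* Let $\{v,w\}$ be the only edge, and let the agents form $q$ blank pairs. The pair $\{1,2\}$ occupies the edge with probability at most $1/q$.

Now let agent 1 like only $v$, and then let agent 2 like only $w$. Neither change increases this probability, since otherwise the agent concerned would make that report while liking nothing.

In the resulting instance $\mathrm{OPT}=2+2\varphi$. If agents 1 and 2 are not neighbors, then either another pair occupies the edge and the welfare is $2\varphi$, or the welfare is at most $1$. Let $q\to\infty$. ∎

Finally, universal truthfulness has a cost even as $\varphi\to\infty$. The reason is an obstruction familiar from impartial selection [2, 5], which we prove directly.

**Proposition 4.9.** *No universally truthful mechanism has ratio greater than $(3+2\varphi)/(3+3\varphi)$.*

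*Proof.* Take three agents, one edge and one isolated plot. Everyone likes exactly the endpoints of the edge, and we vary only the friendship reports. Fix a truthful deterministic mechanism, and say that the agent on the isolated plot *loses*. The loser has utility $0$ and the others have at least $1$. So whether an agent loses does not depend on her own friendship report.

We claim that some agent never loses. Suppose instead that agents 1, 2 and 3 lose at profiles $x$, $y$ and $z$ respectively. Consider the profile $(y_1,z_2,x_3)$.

- If agent 1 loses there, then agents 1 and 3 both lose at $(z_1,z_2,x_3)$.
- If agent 2 loses there, then agents 1 and 2 both lose at $(y_1,x_2,x_3)$.
- If agent 3 loses there, then agents 2 and 3 both lose at $(y_1,z_2,y_3)$.

Each case is impossible, which proves the claim.

Thus the friends become neighbors in at most two of the three instances with one pair. Averaging over the randomness of a universally truthful mechanism, one of these instances has expected welfare at most $2+\frac43\varphi$. Its optimum is $2+2\varphi$. ∎

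**Corollary 4.10.** *In the model of Section 2, let $\rho^*(\varphi)$ be the supremum of the ratios of universally truthful mechanisms. Then*
$$\rho^*(\varphi)=\frac\varphi{1+\varphi}\quad\text{for }\tfrac12\le\varphi\le\varphi_0,\qquad\text{and}\qquad\lim_{\varphi\to0}\frac{\rho^*(\varphi)}\varphi=1.$$
*The guarantees of Theorems 4.3 and 4.6 are within a factor $3/2$ of $\rho^*(\varphi)$ for $\varphi\le1$, and within a factor $5/2$ for $\varphi>1$.*

*Proof.* For $\varphi\le1/2$, Theorem 4.3 and Proposition 4.7 give $\varphi/(1+\varphi)\le\rho^*(\varphi)\le\varphi$.

For $\varphi\ge1/2$, Proposition 4.8 gives $\rho^*(\varphi)\le\varphi/(1+\varphi)$. This matches Theorem 4.3 up to $\varphi_0$, and is at most $1/2$ for $\varphi\le1$.

For $\varphi>1$ we have $\rho^*(\varphi)\le3/4$, by Proposition 4.8 if $\varphi\le3$ and by Proposition 4.9 otherwise. ∎

## 5 Conclusions and Future Work

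With binary plot values, at most one friend per agent and a common friendship value $\varphi$, the best universally truthful ratio is $\Theta(\min\{\varphi,1\})$, and this order is attained in polynomial time. In particular, keeping valuable friendships private costs only a constant factor.

We have determined the exact ratio only for $1/2\le\varphi\le\varphi_0$. As $\varphi\to\infty$, our bounds leave a gap between $6/19$ and $2/3$. The upper bound there uses three agents, so better ratios may be possible in large markets. It is also open whether a constant ratio for large $\varphi$ is compatible with both truthfulness and Pareto optimality.

## A Omitted Calculation from Section 4

To finish the proof of Theorem 4.5, subtract $g(t,k)$ from the sum of the two lower bounds and multiply by $k/t$. We must show that
$$D(t)=2k\tau-1-\frac{k(t-1)}2\tau^2+\beta\Big(2(k-1)(1-\tau)-(t-1)(1-\tau)^2\Big)-\frac{\beta k(2k+1-t)}{k+1}$$
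is nonnegative for $1\le t\le k$. Since $D$ is affine in $t$, it suffices to check the endpoints:
$$D(1)=2k\tau-1-2\beta(k-1)\tau-\frac{2\beta}{k+1},$$
$$D(k)=2k\tau-1-\beta-\Big(\frac k2+\beta\Big)(k-1)\tau^2.$$

Their derivatives in $\tau$ are $2k-2\beta(k-1)$ and $2k-(k+2\beta)(k-1)\tau$. Both are positive for $\tau\le1/k$. By (3), we may therefore substitute $\tau=(4k-1)/(4k^2)$. With $\beta=6/13$ this gives
$$D(1)\ge\frac{k(4k^2-10k+22)-12}{52k^2(k+1)},\qquad D(k)\ge\frac{k^2(4k-11)^2+50k^2-95k+12}{416k^4}.$$

The first numerator is positive because $4k^2-10k+22>15$. The second equals $16$ at $k=1$, and is positive for $k\ge2$ because then $50k^2>95k$. ∎
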